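# A TRADE-OFF BETWEEN STEPS AND RESCALINGS FOR INTERIOR-POINT METHODS IN JORDAN-PRODUCT NEIGHBORHOODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Nesterov-Todd step method of Gu, Zangiabadi and Roos computes a new scaling point at every step. We determine how many of these rescalings can be saved by methods whose steps stay in the wide neighborhood defined by the scaled Jordan product. For normalized problems of rank 13 and a fixed number $R$ of successive scalings, the worst-case number of steps is $\Theta(\varepsilon^{-1/(4R)})$ if the scalings are the standard ones of past iterates, and $\Theta(\varepsilon^{-1/(8R)})$ if they are arbitrary. Within this class of methods, $O(\log(1/\varepsilon))$ steps require $\Omega(\log(1/\varepsilon))$ different scaling points. The lower bounds hold for all search directions, and the upper bounds are attained by full Newton steps.

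**Key words.** symmetric cone, infeasible interior-point method, scaling point, lower bound

**AMS subject classifications.** 90C25, 90C51, 90C60

## 1. Introduction

Scaling is the device that carries primal-dual IPMs (Interior-Point Methods) from LO (Linear Optimization) to symmetric cones [12, 14]. With its help, Gu, Zangiabadi and Roos [7] extended the full-step infeasible IPM of Roos [13] to cones of rank $r$ and obtained an $O(r\log(r/\varepsilon))$ iteration bound. Before each step they pass to the NT (Nesterov-Todd) scaling of the current iterate. They then prove feasibility by showing that the scaled Jordan product stays positive along the whole step [7, Lemmas 3.2 and 4.2].

In LO this product does not depend on the scaling, so one scaling serves the entire run. On other cones the method of [7] uses one scaling per step. Its authors propose other scalings and other proximity measures as a topic for research. We ask how far the number of scalings can be reduced when proximity is measured by the scaled product.

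We allow any polygonal path along which the smallest eigenvalue of the scaled product is at least a fixed fraction $\gamma$ of its mean eigenvalue. An *epoch* is a maximal sequence of consecutive steps that share a scaling point. For second-order cone problems of rank 13 that satisfy the assumptions of [7], we prove the following.

- With $R$ epochs, each using the NT, primal or dual scaling point of a past iterate, $\Omega(\varepsilon^{-1/(4R)})$ steps can be necessary.
- With $R$ epochs and arbitrary scaling points, even ones chosen with knowledge of the entire central path, $\Omega(\varepsilon^{-1/(8R)})$ steps can be necessary.
- A bound of $O(\log(1/\varepsilon))$ steps requires $\Omega(\log(1/\varepsilon))$ different scaling points. So the number of scalings in [7] has the best possible order in $\varepsilon$ for this class of methods.

The first two bounds hold for $\varepsilon\le\varepsilon_0^R$, with constants depending only on $\gamma$. On every symmetric cone, full Newton steps attain both bounds up to a factor that is linear in $R$ and polynomial in $r$.

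The closest earlier work concerns the two extreme cases. With no scaling one obtains the direction of Alizadeh, Haeberly and Overton [1]. Methods based on the unscaled product were studied for their fast local convergence by Kojima, Shida and Shindoh [8], and recently in [9]. At the other extreme, Monteiro [10] and Monteiro and Tsuchiya [11] proved polynomial bounds for all Monteiro-Zhang directions in semidefinite and second-order cone optimization. They measure proximity by $P(x^{1/2})s$, which involves a fresh scaling at each iterate, so our lower bounds do not conflict with their results. Gu and Roos [6] studied a different limit of full-step methods, the dependence on the dimension. Counting segments in a neighborhood is a known route to lower bounds in LO [2]. Here the difficulty is that one problem must remain hard for several scalings chosen after the problem is known.

Section 2 sets up the model and proves a key inequality for second-order cones. The lower bounds are in Section 3 and the upper bounds in Section 4. Section 5 lists what remains open.

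## 2. Scaled neighborhoods on symmetric cones

**2.1. Jordan algebras.** We use the notation of [7]. Thus $\mathcal J$ is a Euclidean Jordan algebra of rank $r$ with identity $e$, cone of squares $\mathcal K$, order $\preceq$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Multiplication by $x$ is $L(x)$, and $P(x)=2L(x)^2-L(x^2)$. The NT-scaling point of $x,s\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. For $a,x,s\in\operatorname{int}\mathcal K$ we need the following facts; see [5, 14] and [7, Section 2].

**(F1)** The map $P(a)$ is an automorphism of $\mathcal K$, and $P(a^{1/2})=P(a)^{1/2}$. Moreover,
$$P(P(a)x)=P(a)P(x)P(a),\qquad (P(a)x)^{-1}=P(a)^{-1}x^{-1},\qquad \det(P(a)x)=\det(a)^2\det(x).$$
Orthogonal automorphisms of $\mathcal K$ are automorphisms of $\mathcal J$. On $\operatorname{int}\mathcal K$ the determinant is monotone and inversion reverses the order.

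**(F2)** The eigenvalues of $P(x^{1/2})s$ are unchanged when $(x,s)$ is replaced by $(P(a)x,P(a)^{-1}s)$. They are the squares of the eigenvalues of $P(w)^{-1/2}x=P(w)^{1/2}s$.

**(F3)** One has $\|P(x^{1/2})s-e\|_F\le\|x\circ s-e\|_F$ and $\lambda_{\min}(P(x^{1/2})s)\ge\lambda_{\min}(x\circ s)$.

**(F4)** A spectral decomposition $x=\sum\lambda_ic_i$ gives the orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$, where $\mathcal J_{ji}=\mathcal J_{ij}$. On $\mathcal J_{ij}$, the maps $L(x)$ and $P(x)$ are the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. Spaces with disjoint index sets have product zero. Also $\mathcal J_{ij}\circ\mathcal J_{ij}\subseteq\mathcal J_{ii}+\mathcal J_{jj}$, and $\mathcal J_{ik}\circ\mathcal J_{kj}\subseteq\mathcal J_{ij}$ for $i\ne j$.

**2.2. Problems and Newton steps.** Let $A$ have full row rank, and consider
$$\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K\}.$$
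An *instance* is such a pair together with a number $\zeta>0$ for which some optimal solutions satisfy
$$\langle x^*,s^*\rangle=0,\qquad x^*+s^*\preceq\zeta e.\tag{2.1}$$
This is the assumption of [7, Theorem 4.8]. Put $x^0=s^0=\zeta e$, $r_b^0=b-Ax^0$ and $r_c^0=c-s^0$. We call the instance *normalized* if $\zeta=r$ and both initial residuals have norm at most $r\zeta^2$.

A pair $(x,s)\in\mathcal K\times\mathcal K$ is *$\nu$-feasible* if $b-Ax=\nu r_b^0$ and $c-A^Ty-s=\nu r_c^0$ for some $y$. It is an *$\varepsilon$-solution* if $\langle x,s\rangle$ and the two residual norms are at most $\varepsilon$.

Any $o\in\operatorname{int}\mathcal K$ can serve as a scaling point. A tilde denotes multiplication by $P(o)^{-1/2}$ for primal vectors and by $P(o)^{1/2}$ for dual vectors. The system [7, (4.7)], with $u=o^{-1/2}$, is
$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad \tilde x\circ\widetilde{\Delta s}+\tilde s\circ\widetilde{\Delta x}=(1-\theta)\mu e-\tilde x\circ\tilde s,\tag{2.2}$$
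where $\mu>0$ and $0\le\theta\le1$. The case $\theta=0$ is a centering step.

**2.3. Runs and epochs.** Fix $\gamma\in(0,1)$, write $\bar\mu=\langle x,s\rangle/r$, and let
$$\mathcal N_\gamma(o)=\{(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K:\ \tilde x\circ\tilde s\succeq\gamma\bar\mu e\}.$$
Membership is unaffected by multiplying $x$, $s$ or $o$ by positive numbers.

**Definition 2.1.** A *$\gamma$-run* with $N$ steps consists of pairs $(x^n,s^n)$, $0\le n\le N$, and scaling points $o^1,\dots,o^N$. Each pair is $\nu$-feasible for some $\nu\in[0,1]$, and the segment from $(x^{n-1},s^{n-1})$ to $(x^n,s^n)$ lies in $\mathcal N_\gamma(o^n)$. Unless stated otherwise, the run starts at $(\zeta e,\zeta e)$ with $\nu=1$.

An *epoch* is a maximal sequence of consecutive steps with the same scaling point. The run is *causal* if, for each $n$, there is a $j<n$ such that $o^n$ is a positive multiple of $x^j$, of $(s^j)^{-1}$, or of the NT-scaling point of $x^j$ and $s^j$.

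The definition puts no other restriction on directions, step lengths or the updates of $\nu$. For Newton steps only the end points have to be checked.

**Lemma 2.2.** *Take a step of length $\alpha\in(0,1]$ along a solution of (2.2). If both end points are in $\mathcal N_\gamma(o)$, then so is the segment between them.*

*Proof.* Let $z(\lambda)$ be the scaled product after the fraction $\lambda\in[0,1]$ of the step. By (2.2),
$$z(\lambda)=(1-\lambda)(1+\lambda-\lambda\alpha)z(0)+\lambda^2z(1)+\lambda(1-\lambda)\alpha(1-\theta)\mu e.$$
The coefficients are nonnegative, and $\{z:z\succeq\gamma\operatorname{tr}(z)e/r\}$ is a convex cone containing $e$. ∎

In particular, the infeasible algorithm of [7] produces a causal $\gamma$-run for $\gamma=1/14$. At the start of each of its steps, the ratio of the extreme eigenvalues of the scaled product is at most $(2+\sqrt3)^2<14$, by [7, Lemma 4.7]. At the end of the step it is below $7$, by the estimates in [7, Lemma 3.1 and Section 4.6].

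**Lemma 2.3.** *Let $(x,s)\in\mathcal N_\gamma(o)$, and let $w$ be the NT-scaling point of $x$ and $s$. Then:*

(i) *$\gamma\bar\mu x^{-1}\preceq s\preceq r\bar\mu x^{-1}$ and $\sqrt{\gamma\bar\mu}\,w\preceq x\preceq\sqrt{r\bar\mu}\,w$;*

(ii) *$(Gx,G^{-1}s)\in\mathcal N_\gamma(Go)$ whenever $G=P(a)$ with $a\in\operatorname{int}\mathcal K$.*

*Proof.* By (F2) and (F3), the eigenvalues of $P(x^{1/2})s$ are at least $\gamma\bar\mu$. Their sum is $r\bar\mu$. Applying $P(x^{-1/2})$ gives the first part of (i), and (F2) gives the second.

For (ii), put $U=P(Go)^{-1/2}GP(o)^{1/2}$. By (F1), $UU^*=I$, so $U$ is an automorphism of $\mathcal J$. The new scaled pair is $(U\tilde x,U\tilde s)$, whose product is $U(\tilde x\circ\tilde s)$. ∎

**2.4. Second-order cones.** Let $\mathcal L_n$ be the space of triples $(a,p,q)\in\mathbb R\times\mathbb R^n\times\mathbb R$ with
$$(a,p,q)\circ(a',p',q')=\left(aa'+p^Tp',\ \tfrac12(a+q)p'+\tfrac12(a'+q')p,\ qq'+p^Tp'\right).$$
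This is the algebra of the second-order cone, written like the symmetric $2\times2$ matrices. Its identity is $(1,0,1)$, the trace is $a+q$, and the determinant is $aq-\|p\|^2$. Its cone is given by $a,q\ge0$ and $\|p\|^2\le aq$.

Put $x^\sharp=\operatorname{tr}(x)e-x=(q,-p,a)$. This map is a linear isometry that preserves the cone, and $x^\sharp=\det(x)x^{-1}$ for invertible $x$.

The next lemma shows that positivity of the scaled product can force two vectors to be almost parallel.

**Lemma 2.4.** *Let $x,s,o$ be interior points of the cone of $\mathcal L_n$ with $\tilde x\circ\tilde s\succeq0$. Let $p$ and $-\sigma$ be the middle components of $x$ and $s$, and let $o'$ and $o''$ be the first and last components of $o$. Then*
$$\|\sigma-\rho p\|\le\frac{\langle x,s\rangle\sqrt{o'o''}}{\langle x,o^\sharp\rangle},\qquad\text{where }\ \rho=\frac{\langle s^\sharp,o^\sharp\rangle}{\langle x,o^\sharp\rangle}.$$

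*Proof.* We may assume $\det o=1$. Polarizing the identity $x^2-\operatorname{tr}(x)x+\det(x)e=0$ gives
$$2\,\tilde x\circ\tilde s-\langle x,s\rangle e=\operatorname{tr}(\tilde s)\tilde x-\operatorname{tr}(\tilde x)\tilde s^\sharp .$$
The product $\tilde x\circ\tilde s$ is in the cone and has trace $\langle x,s\rangle$. So the left side lies between $\pm\langle x,s\rangle e$.

By (F1), $\tilde s^\sharp=P(o)^{-1/2}s^\sharp$. Also $\operatorname{tr}\tilde s=\langle s,o\rangle=\langle s^\sharp,o^\sharp\rangle$ and $\operatorname{tr}\tilde x=\langle x,o^\sharp\rangle$. Applying $P(o)^{1/2}$, we get $-o\preceq h\preceq o$ for
$$h=(h',h_0,h''):=\frac{\langle s^\sharp,o^\sharp\rangle x-\langle x,o^\sharp\rangle s^\sharp}{\langle x,s\rangle}.$$
Since $o\pm h$ are in the cone, the triangle and Cauchy-Schwarz inequalities yield
$$2\|h_0\|\le\sqrt{(o'+h')(o''+h'')}+\sqrt{(o'-h')(o''-h'')}\le2\sqrt{o'o''}.$$
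The middle component of $s^\sharp$ is $\sigma$, so this is the assertion. ∎

**Lemma 2.5.** *Suppose that $\alpha>0$ and $|\alpha\beta-1|\le\delta\le\frac12$ on the plane segment from $(\alpha_0,\beta_0)$ to $(\alpha_1,\beta_1)$. Then $|\log(\alpha_1/\alpha_0)|\le4\sqrt\delta$.*

*Proof.* Using $\beta_i\ge(1-\delta)/\alpha_i$ and the upper bound at the midpoint, we find
$$\frac{(\alpha_0+\alpha_1)^2}{4\alpha_0\alpha_1}\le\frac{1+\delta}{1-\delta}\le1+4\delta.$$
The left side equals $1+\sinh^2\left(\frac12\log(\alpha_1/\alpha_0)\right)$, and $|\sinh\lambda|\ge|\lambda|$. ∎

## 3. A lower bound for runs with few scalings

**3.1. Reduction to feasible runs.** We first show that it is enough to treat runs with $\nu=0$ throughout. We call these runs *feasible*.

**Lemma 3.1.** *Consider a strictly feasible primal-dual pair, and let $(x^c,s^c)$ be its center with $x^c\circ s^c=e$. There is a normalized instance over the same cone such that each of its $\gamma$-runs yields a feasible $\gamma$-run of the given pair starting at $(x^c,s^c)$. The new run has the same numbers of steps, epochs and distinct scaling points, and its final gap is no larger. It is causal if the original run is.*

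*Proof.* Transform the variables by $(x,s)\mapsto(Gx,G^{-1}s)$ with $G=P(x^c)^{-1/2}$. This maps the center to $(e,e)$. By Lemma 2.3(ii), the transformation and its inverse map runs to runs. By (F1), the three scaling points in Definition 2.1 are all multiplied by $G$, so causality is preserved.

Describe the transformed pair by a matrix $A$ with orthonormal rows, $b=Ae$ and $c=e$, and take $\zeta=r$. Optimal solutions with zero gap exist and satisfy $\langle x^*-e,s^*-e\rangle=0$. Hence $\operatorname{tr}(x^*+s^*)=r$, which gives (2.1). The initial residuals are $(1-\zeta)b$ and $(1-\zeta)e$, so the instance is normalized.

A $\nu$-feasible pair satisfies $Ax=\omega b$ and $A^Ty+s=\omega c$, where $\omega=1-\nu+\nu\zeta\ge1$. Dividing the pair by $\omega$ makes it feasible and does not increase the gap. The starting point becomes $(e,e)$. Since $\omega$ is affine along a step, segments are mapped to segments. Membership of $\mathcal N_\gamma(o)$ and causality are unaffected. ∎

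**3.2. The example.** Define the constants
$$C_0=13(56/\gamma)^2,\qquad H=4C_0^8 .$$
Given an integer $m\ge1$ and a real number $M\ge H^2$, put
$$\varepsilon_i=H^{-2}M^{-i},\qquad a_i=H^i\varepsilon_i\qquad(-1\le i\le m).$$
The variables are the scalars $g,t,q_1,q_2,q_3$, a vector $z=(z_{-1},\dots,z_m)$, and vectors $p_{jk}\in\mathbb R^2$ for distinct $j,k\in\{1,2,3\}$. Write $p_j=(p_{jk})_{k\ne j}\in\mathbb R^4$, $D=\operatorname{diag}(1,2)$ and $\mathbf 1=(1,1)^T$. We minimize $g$ subject to
$$\begin{gathered}
(1,z,1)\succeq0,\qquad \big(g,(\varepsilon_iz_i)_i,g\big)\succeq0,\qquad(q_1,q_3,q_2)\succeq0,\\
q_1=\sum_{i\text{ odd}}a_iz_i,\qquad q_2=\sum_{i\text{ even}}a_iz_i,
\end{gathered}\tag{3.1}$$
$$X_j:=(1,p_j,q_j)\succeq0\quad(j=1,2,3),\qquad t\ge0,\qquad p_{jk}+Dp_{kj}=t\mathbf 1\quad(j<k).\tag{3.2}$$

Let $x$ be the list of the six triples and $t$. It ranges over the intersection of an affine subspace with the cone of $\mathcal L_{m+2}^2\times\mathcal L_1\times\mathcal L_4^3\times\mathbb R$. This algebra has rank 13 and dimension $2m+30$. The optimal value is $0$.

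For a strictly feasible point, take $z$ small and positive, $g$ large, $q_3=\frac12\sqrt{q_1q_2}$ and $t>0$ small, with $p_{jk}=t\mathbf 1$ and $p_{kj}=0$ for $j<k$. The sublevel sets are bounded, so the dual is strictly feasible as well. Thus Lemma 3.1 applies.

The constraints (3.1) make the ratios of the $q_j$ swing once near each gap level $\varepsilon_i$. They imitate the $K$-functional of two weighted $\ell_2$-norms [4]. The constraints (3.2) turn each swing into a motion along a hyperbola. Unless the scaling is adapted to that level, the run must follow the hyperbola closely.

In the rest of Section 3 all pairs are feasible for this problem and its dual, and $\mu$ stands for $\bar\mu=\langle x,s\rangle/13$.

**3.3. Size of the iterates.** For $0\le i\le m$, the $i$th *window* is $W_i=[\varepsilon_i,H^2\varepsilon_i]$. For $\mu\in W_i$ put $\tau=\mu/(H\varepsilon_i)\in[1/H,H]$, and define
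$$(\phi_1,\phi_2,\phi_3)=\begin{cases}a_i(1,\tau,\sqrt\tau),& i\text{ odd},\\ a_i(\tau,1,\sqrt\tau),& i\text{ even}.\end{cases}$$
The next proof uses the principle that a nearly central point dominates a fixed fraction of every feasible point of comparable objective value. In LO this principle underlies the max central path of [3].

**Lemma 3.2.** *Let $(x,s)\in\mathcal N_\gamma(o)$ for some $o$, let $0\le i\le m$, and let $j\in\{1,2,3\}$.*

(i) *If $\mu\in W_i$, then $X_j\succeq\frac{\gamma}{56}(1,0,\phi_j)$, $q_j\le52\phi_j$ and $t\ge\frac{\gamma}{112}\sqrt{a_i/H}$.*

(ii) *If $\mu\ge\varepsilon_i$, then $q_j\ge\gamma a_i/(28H)$.*

*Proof.* Let $\hat x$ be feasible with objective value $\hat g\le\mu$. Then $\langle\hat x,s\rangle=\hat g-g+\langle x,s\rangle\le14\mu$. By Lemma 2.3(i),
$$\operatorname{tr}(P(x^{-1/2})\hat x)=\langle\hat x,x^{-1}\rangle\le14/\gamma.$$
Consequently
$$x\succeq\tfrac{\gamma}{14}\,\hat x.\tag{3.3}$$

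For $\mu\in W_i$ choose $\hat g=\mu$, $\hat z_i=\frac12$ and $\hat z_{i-1}=\mu/(2\varepsilon_{i-1})\le\frac12$, with the other entries of $\hat z$ zero. Then (3.1) holds with $\hat q_j=\phi_j/2$ for all $j$. Choose also $\hat t=\frac18\sqrt{a_i/H}$, and $\hat p_{jk}=\hat t\mathbf 1$, $\hat p_{kj}=0$ for $j<k$. Since $\phi_j\ge a_i/H$, we have $\|\hat p_j\|^2\le4\hat t^2\le\hat q_j/4$. Hence $\hat x$ is feasible and $\hat X_j\succeq\frac12(1,0,\hat q_j)$.

Now (3.3) gives the two lower bounds in (i). Part (ii) follows in the same way from the point $\hat x$ constructed for the value $\varepsilon_i$.

It remains to bound $q_j$ from above. Weak duality gives $g\le13\mu$, so (3.1) implies $a_n|z_n|\le13\min\{a_n,H^n\mu\}$ for every $n$. We have
$$a_n\le H^{i-n}a_i\quad(n\ge i),\qquad H^n\mu=H^{n-i+1}\tau a_i\quad(n<i).$$
The indices with the parity of $i$ therefore contribute at most $13(2a_i+2\tau a_i/H)\le52a_i$. The other indices contribute at most $13(2a_i/H+2\tau a_i)\le52\tau a_i$. Finally, $q_3\le\sqrt{q_1q_2}\le52\phi_3$. ∎

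**3.4. Crossing a window.** Consider a feasible $\gamma$-run that starts with $\mu=1$ and ends with $\mu\le\varepsilon_m$. Let its $n$th step occupy the time interval $[n-1,n]$. Then $\mu$ is a continuous function of time.

Split each window into the halves $[H\varepsilon_i,H^2\varepsilon_i]$ and $[\varepsilon_i,H\varepsilon_i]$. The *crossing* of a half is the following time interval. It ends when $\mu$ first equals the lower end point, and it begins at the last earlier time at which $\mu$ equals the upper end point.

During a crossing, $\mu$ stays in the corresponding half. The crossings occur in order of decreasing $\mu$ and have disjoint interiors. A step *meets* a crossing if they overlap in an interval of positive length.

For a scaling point $o$, let $o_j$ be its block corresponding to $X_j$. Put $\kappa_j(o)=o_j''/o_j'$, the ratio of the last component of $o_j$ to the first.

**Lemma 3.3.** *There is a constant $c_1>0$, depending only on $\gamma$, with the following property. Fix a crossing of a half of $W_i$, indices $j<k$, and a real number $d$. Suppose that the scaling point $o$ of every step meeting this crossing satisfies*
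$$|\log(\kappa_j(o)/a_i)|\ge d,\qquad|\log(\kappa_k(o)/a_i)|\ge d.$$
*Then at least $c_1\exp(d/4)$ steps meet the crossing.*

*Proof.* All implied constants depend only on $\gamma$. Put $\eta=\exp(-d/2)$. At least one step meets the crossing. By decreasing $c_1$, we may therefore assume that $\eta$ is below any given positive constant depending on $\gamma$.

Take a point $(x,s)$ of the crossing, lying on a step that meets the crossing and has scaling point $o$. Let $S_j$ be the block of $s$ corresponding to $X_j$, and let $-\sigma_j=-(\sigma_{jn})_{n\ne j}$ be its middle component. Let $\rho_j$ be the number that Lemma 2.4 assigns to $X_j,S_j,o_j$.

Applying $\sharp$ to the bounds in Lemma 2.3(i) gives
$$\frac{\gamma\mu}{\det X_j}X_j\preceq S_j^\sharp\preceq\frac{13\mu}{\det X_j}X_j .$$
By Lemma 3.2, $(\gamma/56)^2\phi_j\le\det X_j\le52\phi_j$. Hence
$$C_0^{-1}\mu/\phi_j\le\rho_j\le C_0\,\mu/\phi_j.\tag{3.4}$$
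Lemma 3.2 also gives $\langle X_j,o_j^\sharp\rangle\ge\frac\gamma{56}(o_j''+\phi_jo_j')$. As $\langle X_j,S_j\rangle\le13\mu$ and $\phi_j\ge a_i/H$, Lemma 2.4 yields
$$\|\sigma_j-\rho_jp_j\|=O\left(\frac{\mu}{\sqrt{\kappa_j(o)}+a_i/\sqrt{\kappa_j(o)}}\right)=O\left(\frac{\mu\eta}{\sqrt{a_i}}\right).\tag{3.5}$$
Both (3.4) and (3.5) also hold with $k$ in place of $j$.

For any $h\in\mathbb R^2$, adding $h$ to $p_{kj}$ and $-Dh$ to $p_{jk}$ preserves the linear constraints and the objective value. This direction is therefore orthogonal to $s$, which means that
$$\sigma_{kj}=D\sigma_{jk}.$$
Put $\rho=\rho_j/\rho_k$. Substituting (3.5) and dividing by $\rho_k\ge\mu/(C_0Ha_i)$, we get
$$p_{kj}=\rho Dp_{jk}+O(\eta\sqrt{a_i}).$$
Then (3.2) gives $(I+\rho D^2)p_{jk}=t\mathbf 1+O(\eta\sqrt{a_i})$. By the lower bound on $t$,
$$\xi:=\frac{p_{jk}}t=\left(\frac1{1+\rho},\frac1{1+4\rho}\right)^T+O(\eta).$$
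Let $\alpha=4-3\xi_1$ and $\beta=(1+3\xi_2)/4$. For small $\eta$ we have $\alpha>0$, and
$$\alpha\beta=1+O(\eta),\qquad\log\alpha=f(\rho)+O(\eta),\qquad f(\rho):=\log\frac{1+4\rho}{1+\rho}.\tag{3.6}$$

The point $(\alpha,\beta)$ depends only on $x$. Along a step, $p_{jk}$ and $t>0$ are affine, so $(\alpha,\beta)$ traces a straight segment. By Lemma 2.5, the part of a step inside the crossing changes $\log\alpha$ by $O(\sqrt\eta)$.

Now compare the two ends of the crossing. The ratio $\phi_k/\phi_j$ equals $\tau^{\pm1}$ or $\tau^{\pm1/2}$, so it changes by a factor of at least $\sqrt H=2C_0^4$. By (3.4), $\rho$ is within a factor $C_0^2$ of this ratio, whatever the scaling point. The two end values of $\rho$ thus differ by a factor of at least $2$, and they lie in $[(C_0^2H)^{-1},C_0^2H]$.

The continuous function $f(2\rho)-f(\rho)$ has a positive minimum on that interval. By (3.6), for small $\eta$ the total change of $\log\alpha$ is at least a positive constant. Hence $\Omega(\eta^{-1/2})$ steps meet the crossing. ∎

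**3.5. Iteration bound.** It remains to count the windows for which Lemma 3.3 applies with a large $d$.

**Theorem 3.4.** *For each $\gamma\in(0,1)$ there are constants $c_2,\varepsilon_0\in(0,1)$ with the following property. Let $m\ge1$ be an integer and let $0<\varepsilon\le\varepsilon_0^m$. Then there is a normalized second-order cone instance of rank 13 and dimension $2m+30$ on which every $\gamma$-run with $N$ steps and final gap at most $\varepsilon$ obeys these bounds.*

(i) *If the run is causal and has at most $R$ epochs, then $N\ge c_2(m+1-R)\,\varepsilon^{-1/(4m)}$.*

(ii) *If the run has at most $R$ epochs, then $N\ge c_2(m+1-R)\,\varepsilon^{-1/(8m)}$.*

(iii) *If the run uses at most $R$ distinct scaling points, in any order, then $N\ge c_2(m+1-2R)\,\varepsilon^{-1/(8m)}$.*

*Proof.* Take $M=(H^2\varepsilon)^{-1/m}$, so that $\varepsilon_m=\varepsilon$ and $M\ge H^{-2}\varepsilon^{-1/m}$. For $\varepsilon_0\le H^{-4}$ we have $M\ge H^2$. By Lemma 3.1 it suffices to consider feasible runs of the example that start with $\mu=1$. The numbers $\log a_i$ are equally spaced, at distance $\Delta=\log(M/H)$.

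If $n$ steps meet a crossing, then $n-1$ integer times lie in its interior. So if $n^*$ different crossings each meet at least $B\ge2$ steps, then
$$N\ge n^*B/2.\tag{3.7}$$
Below, $B$ is a constant multiple of $M^{1/4}$ or $M^{1/8}$. We choose $\varepsilon_0$ so small that $B\ge2$.

(i) Let $T_i$ be the first time at which $\mu=\varepsilon_i$. The first epoch starts at time $0$. Hence at least $m+1-R$ of the intervals $(T_{i-1},T_i]$, $1\le i\le m$, contain no start of an epoch.

For such an $i$, the scaling point $o$ of any step meeting a crossing of $W_i$ comes from an iterate $(x,s)$ at a time at most $T_{i-1}$. That iterate has $\mu\ge\varepsilon_{i-1}$. By Lemma 2.3(i), each of the three permitted scaling points satisfies $\lambda x\preceq o\preceq(13/\gamma)\lambda x$ for some $\lambda>0$. Lemma 3.2(ii) now gives
$$\kappa_j(o)\ge\frac{\gamma}{13}\,q_j\ge\frac{\gamma^2a_{i-1}}{364H}\qquad(j=1,2,3).$$
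So Lemma 3.3 applies with $d=\Delta-\log(364H/\gamma^2)$. The crossing meets $\Omega(M^{1/4})$ steps, and (3.7) proves (i).

(ii) Let $I_i$ be the time interval from the beginning of the first crossing of $W_i$ to the end of the second. These intervals have disjoint interiors. We assign an epoch to each of the $m+1$ windows.

If some epoch contains one of the two crossings of $W_i$, we assign that epoch. Otherwise both crossings have a change of epoch in their interiors. Then a whole epoch lies in the interior of $I_i$, and we assign it. An epoch assigned in this second way is assigned to no other window.

Consider an epoch assigned in the first way, with scaling point $o$. Let $\kappa$ be the median of $\kappa_1(o),\kappa_2(o),\kappa_3(o)$. At most one index $i$ satisfies $|\log(\kappa/a_i)|<\Delta/2$. For every other window assigned to this epoch, at least two of the three numbers $\log\kappa_j(o)$ are at distance at least $\Delta/2$ from $\log a_i$. Lemma 3.3 then applies, with $d=\Delta/2$, to the crossing contained in the epoch.

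Thus each epoch accounts for at most one exceptional window. At least $m+1-R$ crossings meet $\Omega(M^{1/8})$ steps each, and (3.7) proves (ii).

(iii) The numbers $\log\kappa_1(o)$ and $\log\kappa_2(o)$ take at most $2R$ values during the run. Each value is at distance less than $\Delta/2$ from at most one $\log a_i$. For the remaining windows, apply Lemma 3.3 with $(j,k)=(1,2)$ and $d=\Delta/2$, and use (3.7). ∎

## 4. A full-step infeasible IPM with few scalings

We now show that the exponents in Theorem 3.4(i) and (ii), with $m=R$, are best possible. The cone and the instance are arbitrary. For a $\nu$-feasible pair in the interior of the cone, with $0<\nu\le1$, we write in this section
$$\mu=\nu\zeta^2,\qquad\psi=\|P(x^{1/2})s/\mu-e\|_F .$$
By (F2), $\psi$ does not depend on the scaling.

**4.1. The effect of an outdated scaling.** The orthogonality argument in the next proof is the one used in [7, Lemma 4.6].

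**Lemma 4.1.** *Let $(x,s)$ be $\nu$-feasible and $(x',s')$ be $\nu'$-feasible, both with $\psi\le\frac12$. Then*
$$\langle x,s'\rangle+\langle x',s\rangle\le4r\max\{\mu,\mu'\}.\tag{4.1}$$
*If $o$ is the NT-scaling point of $x'$ and $s'$, and $\Lambda=\max\{\nu/\nu',\nu'/\nu\}$, then the pair $(x,s)$ satisfies*
$$\|\tilde x\circ\tilde s/\mu-e\|_F\le4r\sqrt\Lambda\,\psi.\tag{4.2}$$

*Proof.* For (4.1) we may assume $\tau:=\nu/\nu'\le1$. The pair $(\hat x,\hat s)=(1-\tau)(x^*,s^*)+\tau(x',s')$ is $\nu$-feasible. Hence $\langle x-\hat x,s-\hat s\rangle=0$, that is,
$$\langle x,\hat s\rangle+\langle\hat x,s\rangle=\langle x,s\rangle+\tau^2\langle x',s'\rangle+\tau(1-\tau)\big(\langle x^*,s'\rangle+\langle x',s^*\rangle\big).\tag{4.3}$$
First use this with $(x',s')=(\zeta e,\zeta e)$ and $\nu'=1$. By (2.1), $\hat x\succeq x^*$, $\hat s\succeq s^*$, and the right side is at most $\frac32r\mu+r\mu$. Thus
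$$\langle x^*,s\rangle+\langle x,s^*\rangle\le\tfrac52r\mu .$$
The corresponding bound holds for a general $(x',s')$. So in general the right side of (4.3) is at most $4r\mu$. The left side is at least $\tau(\langle x,s'\rangle+\langle x',s\rangle)$, which proves (4.1).

In the scaling defined by $o$, (F2) gives $\tilde x'=\tilde s'\succeq\sqrt{\mu'/2}\,e$. By (4.1),
$$\operatorname{tr}\tilde x+\operatorname{tr}\tilde s\le4r\max\{\mu,\mu'\}\sqrt{2/\mu'}.$$
Since $\tilde x^{-1}\preceq2\tilde s/\mu$, it follows that
$$\frac{\lambda_{\max}(\tilde x)}{\lambda_{\min}(\tilde x)}\le\frac2\mu\operatorname{tr}\tilde x\,\operatorname{tr}\tilde s\le16r^2\Lambda .$$
Finally,
$$\tilde x\circ\tilde s/\mu-e=L(\tilde x)P(\tilde x^{-1/2})\big(P(\tilde x^{1/2})\tilde s/\mu-e\big).$$
By (F4), the operator $L(\tilde x)P(\tilde x^{-1/2})$ is self-adjoint. Its eigenvalues have the form $(\lambda_i+\lambda_j)/(2\sqrt{\lambda_i\lambda_j})$, which is at most $4r\sqrt\Lambda$. This proves (4.2). ∎

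**4.2. Analysis of a full step.** Following the idea of Monteiro [10], we estimate the step in a way that is independent of its scaling point.

**Lemma 4.2.** *Suppose that $\psi\le\theta\le1/(25r^2)$. For every scaling point $o$, the system (2.2) has a unique solution. The full step gives a $(1-\theta)\nu$-feasible pair in the interior of the cone, with $\psi^+\le500r^3\theta^2$.*

*Proof.* We scale all vectors, including $x^0,s^0,x^*,s^*$, and omit the tildes. All norms are Frobenius norms. Put
$$\varphi=P(x^{1/2})s/\mu-e,\qquad d_x=P(x^{-1/2})\Delta x,\qquad d_s=P(x^{1/2})\Delta s/\mu .$$
Apply $\mu^{-1}P(x^{1/2})L(x)^{-1}$ to the last equation of (2.2). By (F4), $L(x)^{-1}L(x^{-1})=P(x)^{-1}$, so we obtain
$$d_x+d_s+E=-\theta e-\varphi,\qquad E=P(x^{1/2})L(x)^{-1}\big[P(x^{1/2})d_x\circ P(x^{-1/2})\varphi\big].\tag{4.4}$$

Expand $d_x$ and $\varphi$ in the Peirce decomposition of $x$. By (F4), the product of two components from the same space enters $E$ with coefficient $1$. For $i\ne j$, the product of the $\mathcal J_{ik}$-component of $d_x$ and the $\mathcal J_{kj}$-component of $\varphi$ enters with coefficient $2\lambda_i/(\lambda_i+\lambda_j)<2$. All other products vanish. There are at most $r^2$ Peirce spaces, and $\|u\circ v\|\le\|u\|\|v\|$. Hence
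$$\|E\|\le2r^2\psi\|d_x\|\le\tfrac1{10}\|d_x\|.\tag{4.5}$$

The first two equations of (2.2) imply $\langle d_x+u_x,d_s+u_s\rangle=0$, where
$$u_x=\theta\nu P(x^{-1/2})(x^0-x^*),\qquad u_s=\theta\nu P(x^{1/2})(s^0-s^*)/\mu .$$
These two vectors lie in $\mathcal K$, so their norms are at most their traces. Using $x^{-1}\preceq2s/\mu$ and (4.1), we get
$$\|u_x\|+\|u_s\|\le\frac{2\theta\nu}{\mu}\big(\langle x^0,s\rangle+\langle x,s^0\rangle\big)\le8r\theta .$$
By orthogonality, the norms of $d_x+u_x$ and $d_s+u_s$ are each at most the norm of their sum. With (4.4) and (4.5) this gives
$$\max\{\|d_x\|,\|d_s\|\}\le\tfrac1{10}\|d_x\|+\theta\sqrt r+\psi+16r\theta .$$
Thus both norms are at most $20r\theta$. For the homogeneous system, the same argument gives $d_x=d_s=0$, and then $\Delta y=0$. So the square system (2.2) is nonsingular.

The new pair is
$$x^+=P(x^{1/2})(e+d_x),\qquad s^+=\mu P(x^{-1/2})(e+\varphi+d_s).$$
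Both points are interior, because $21r\theta<1$. By (F2), (F3) and (4.4),
$$\psi^+\le\left\|\frac{(e+d_x)\circ(e+\varphi+d_s)}{1-\theta}-e\right\|=\frac{\|d_x\circ(\varphi+d_s)-E\|}{1-\theta}\le\frac{(420r^2+40r^3)\theta^2}{1-\theta}\le500r^3\theta^2 .$$
This completes the proof. ∎

**4.3. The algorithm.** Let $R\ge1$ be an integer, and put
$$Q=\frac{\max\{2r\zeta^2,\|r_b^0\|,\|r_c^0\|_F\}}{\varepsilon},\qquad\theta_0=\frac{1-\gamma}{1000r^3}.$$
We assume $Q>1$, since otherwise the starting point is an $\varepsilon$-solution.

**Algorithm 1.** Start with $x=s=\zeta e$, $y=0$ and $\nu=1$. For $i=1,\dots,R$:

1. Choose a reference pair $(x',s')$ with parameter $\nu'$. In the *causal variant* this is the current iterate. In the *foresight variant* it is the $\nu'$-feasible pair with $x'\circ s'=\nu'\zeta^2e$, where $\nu'=Q^{-(i-1/2)/R}$.
2. Let $o$ be the NT-scaling point of $x'$ and $s'$.
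3. While $\nu>Q^{-i/R}$, set $\Lambda=\max\{\nu/\nu',\nu'/\nu\}$ and $\theta=\theta_0\Lambda^{-1/4}$, take the full step (2.2) with $\mu=\nu\zeta^2$, and replace $\nu$ by $(1-\theta)\nu$.

The reference pairs of the foresight variant exist by [7, Section 4.2]. We regard them as given. That variant serves only to show that Theorem 3.4(ii) has the right exponent.

**4.4. Iteration bound.**

**Theorem 4.3.** *For every instance over a symmetric cone of rank $r$, Algorithm 1 produces a $\gamma$-run with at most $R$ epochs that ends in an $\varepsilon$-solution. The causal variant produces a causal run. With absolute implied constants, the numbers of steps of the causal and foresight variants are, respectively,*
$$O\left(\frac{r^3}{1-\gamma}\,R\,Q^{1/(4R)}\right)\qquad\text{and}\qquad O\left(\frac{r^3}{1-\gamma}\,R\,Q^{1/(8R)}\right).$$

*Proof.* We claim that at both ends of each step
$$\psi\le1000r^3\theta_0^2\Lambda^{-1/2},\tag{4.6}$$
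where $\Lambda$ is evaluated at that end, using the reference pair of the step. Initially $\psi=0$.

Suppose that (4.6) holds at the start of a step. Then $\psi\le\theta$, and Lemma 4.2 gives $\psi^+\le500r^3\theta_0^2\Lambda^{-1/2}$. During the step $\Lambda$ at most doubles, so (4.6) holds at its end.

Passing to the reference pair of the next step does not increase $\Lambda$. In the causal variant a new reference pair has $\Lambda=1$. In the foresight variant each step uses a value $\nu'$ nearest to $\nu$ on the logarithmic scale. This proves the claim.

By (4.2) and (4.6), at both ends of each step
$$\|\tilde x\circ\tilde s/\mu-e\|_F\le4000r^4\theta_0^2\le(1-\gamma)/2 .$$
Hence the smallest eigenvalue of the scaled product is at least $\gamma$ times the largest. By Lemma 2.2 the steps form a $\gamma$-run. At termination $\nu\le1/Q$ and $\langle x,s\rangle\le\frac32r\nu\zeta^2$, so the last pair is an $\varepsilon$-solution.

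Each step decreases $\log\nu$ by at least $\theta$. Fix $i$, an integer $k\ge0$, and one side of $\nu'$. At most $1+\theta_0^{-1}\exp((k+1)/4)$ steps start on that side with $\log\Lambda\in[k,k+1)$. At the start of a step, $\Lambda\le Q^{1/R}$ in the causal variant and $\Lambda\le Q^{1/(2R)}$ in the foresight variant. Summing over $k$ and $i$ gives the bounds. ∎

For a normalized instance $Q=2r^3/\varepsilon$. Combining the two theorems gives our main result.

**Theorem 4.4.** *Fix $\gamma\in(0,1)$, and consider $\gamma$-runs that reach an $\varepsilon$-solution on normalized instances of rank 13. Put $\ell=\log(1/\varepsilon)$. In the worst case over these instances, the following hold as $\varepsilon\to0$.*

(i) *For fixed $R$, the least number of steps with at most $R$ epochs is $\Theta(\varepsilon^{-1/(4R)})$ for causal runs and $\Theta(\varepsilon^{-1/(8R)})$ for arbitrary runs.*

(ii) *A bound of $O(\ell)$ steps is attained by causal runs with $O(\ell)$ epochs, and it requires $\Omega(\ell)$ distinct scaling points.*

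(iii) *A bound of $\ell^{O(1)}$ steps is attained by causal runs with $O(\ell/\log\ell)$ epochs, and it requires $\Omega(\ell/\log\ell)$ distinct scaling points.*

*Proof.* Part (i) follows from Theorem 4.3 and from Theorem 3.4 with $m=R$. For the upper bounds in (ii) and (iii), take $R=\lceil\ell\rceil$ and $R=\lceil\ell/\log\ell\rceil$ in Theorem 4.3.

For the lower bounds, let $\log(1/\varepsilon_0)\le B\le\ell$ and put $m=\lfloor\ell/B\rfloor\ge\ell/(2B)$. By Theorem 3.4(iii), there is an instance on which every run with at most $m/4$ distinct scaling points has
$$N\ge\frac{c_2\exp(B/8)}{4B}\,\ell .$$
Let $C\ge1$ be given. The right side exceeds $C\ell$ if $B$ is a sufficiently large constant. It exceeds $\ell^C$ if $B=8C\log\ell$ and $\ell$ is large. This proves (ii) and (iii). ∎

## 5. Concluding remarks

The analysis in [7] gives one iteration bound for LO and for all other symmetric cones. Counting the scalings separates the two settings. In LO a single scaling suffices. For second-order cone problems of bounded rank, a method that stays in the neighborhoods $\mathcal N_\gamma(o)$ and takes $O(\log(1/\varepsilon))$ steps must, in the worst case, rescale at a constant fraction of its steps.

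Three questions remain open here. When $R$ grows, Theorem 3.4 with $m=R$ and Theorem 4.3 differ by a factor of order $R$. The factor $r^3$ in Theorem 4.3 has not been optimized, and the correct joint dependence on $r$ and $R$ is not determined. Finally, our example depends on $\varepsilon$, and its dimension grows linearly with $m$. We do not know which exponents can occur for a single fixed problem.
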